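# Mixtures of k Multinomial Logits in General Position on poly(k) Items Are Identifiable from Slates of Size Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform mixture of two multinomial logits (MNLs) is determined by its choice probabilities on slates of sizes two and three. Arbitrary mixtures of $k$ MNLs need slates of size at least $2k$, however many items there are. We show that in a large universe this growth is caused by degenerate weights.

Say that a mixture is in *general position* if no component gives two items the same weight and no two components are affinely related on three items. On at least $Ck^{13}$ items, for an absolute constant $C$, we prove that two mixtures of at most $k$ MNLs in general position that agree on all slates of size four are equal. The mixing weights are arbitrary and unknown. In the same setting, slates of size three determine the mixing weights and the weights of all but $O(k^{13})$ items, and slates of size two do not. We deduce that such mixtures can be learned from $\mathrm{poly}(k)\cdot n$ non-adaptive queries for exact probabilities, in time linear in the number $n$ of items for fixed $k$. Although the weights are real numbers, the proof is arithmetic and uses heights in number fields.

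## 1. Introduction

We ask how large the slates offered to users must be for their choices to reveal a mixture of multinomial logits. A *multinomial logit* (MNL) gives each item a positive weight and picks from a slate with probability proportional to weight. A mixture of $k$ MNLs describes a population with $k$ types of users, each with its own weights. Such mixtures can approximate every random utility model (McFadden & Train, 2000). The analyst sees one choice per user and never sees the user's type.

Chierichetti, Kumar & Tomkins (2018) proved that slates of sizes two and three determine any uniform mixture of two MNLs, and derived a learning algorithm with linearly many queries. They showed that this uniqueness theorem fails for unequal mixing weights. They left open the treatment of unequal weights and of more than two components.

**A degenerate example.** The slate size appears to have to grow with $k$. Suppose that type $r$ has mixing weight $\mu_r$, gives weight $x_r$ to item 1, and gives weight 1 to every other item. All the slates of size $s$ together reveal one number, $\sum_r \mu_r x_r/(x_r+s-1)$. There are $2k-1$ unknowns, so the sizes $2,\dots,2k-1$ are not enough (see Zhao & Xia, 2019). Enlarging the universe does not help, because the new items are copies of the old ones.

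**General position.** For two types $r$ and $s$, plot each item in the plane, using its two weights as coordinates. In the example, all items but one land on the same point. We say that a mixture is in *general position* if no type has tied weights and none of these plots has three collinear points. This condition can be checked directly. It involves two types and three items at a time, and places no restriction on the mixing weights.

**Our results.** We show that in general position, many items can replace large slates. There is a threshold $n_0=O(k^{13})$ such that the following hold for mixtures of at most $k$ MNLs on $n>n_0$ items.

- *Uniqueness.* Two mixtures in general position that agree on all slates of size four are equal (Theorem 6).
- *Triples.* Two mixtures in general position that agree on all slates of size three have the same number of components and the same mixing weights. They also have the same item weights outside a set of fewer than $n_0$ items (Theorem 7).
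- *Learning.* A mixture in general position can be reconstructed from the exact choice probabilities of $\mathrm{poly}(k)\cdot n$ slates of size four, fixed in advance, with $2^{\mathrm{poly}(k)}\cdot n$ arithmetic operations (Theorem 11).

Two further results weaken the hypotheses. On $k^{O(k)}$ items, slates of size four distinguish a mixture of exactly $k$ MNLs in general position from *every* other mixture of at most $k$ MNLs (Theorem 8). And whenever two different mixtures agree on slates of size four, one of them has tied or collinear weights on a $1/\mathrm{poly}(k)$ fraction of all the items (Corollary 10).

Slates of size two are insufficient even in general position, and the threshold $n_0$ must be at least polynomial in $k$. Our exponent and constants are large and have not been optimized.

**The method.** Two mixtures that agree on small slates give many equations, each saying that a sum of at most $2k$ fractions vanishes. Clearing denominators produces exponentially many monomials, so we study the denominators themselves.

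If the parameters were integers, a large prime dividing one denominator would typically have to divide another. We prove two estimates that make this impossible. The denominators of one type have a large least common multiple. The denominators of two types share only a small part of it, unless the types are affinely related.

Real parameters can be replaced by algebraic numbers, over whose arithmetic size, or *height*, we have no useful control. Both estimates are linear in the height, so it cancels.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the lower bounds. Section 5 derives the main results from a matching theorem, which Section 6 proves.

## 2. Related Work

The closest results on small slates concern two components. Besides the theorem of Chierichetti et al. (2018), Tang (2020) proves identifiability outside an algebraic variety for unequal mixing weights. Zhang et al. (2022) prove generic identifiability from pairs alone and from triples alone. Zhao & Xia (2019) treat two components using choices among up to four items, and give the lower bound of $2k$ discussed above. Chierichetti et al. (2026) give optimal adaptive algorithms for learning a single MNL on all slates from sampled choices.

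Results for general $k$ typically use richer observations. Oh & Shah (2014) observe several comparisons from each user, Zhao et al. (2016) observe full rankings, and Fox et al. (2012) vary continuous item attributes. We are not aware of an earlier explicit condition under which single choices from slates of bounded size identify an unbounded number of components.

Several of our tools adapt known ideas.

- The plan of passing to algebraic parameters and comparing two bounds that are linear in the height appears in DeMarco, Krieger & Ye (2020).
- Lemma 13 belongs to the study of prime factors of sums begun by Erdős & Turán (1934). Its first step is a discrete form of the positivity of adelic energy (Favre & Rivera-Letelier, 2006).
- The last case in that lemma uses Freiman's argument for sets of doubling less than $3/2$, in the spirit of Fournier (1977).
- Lemma 15 is a version of the determinant method of Bombieri & Pila (1989).

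## 3. Preliminaries

The universe is $[n]=\{1,\dots,n\}$, and an *$s$-slate* is a subset of size $s$. Throughout, $k\ge2$. A *$k$-MNL* $\mathcal A$ consists of at most $k$ pairwise non-proportional weight functions $w_r:[n]\to\mathbb R_{>0}$ and positive mixing weights $\mu_r$ that sum to 1. It chooses $i$ from the slate $S$ with probability
$$D_S^{\mathcal A}(i)=\sum_r\mu_r\frac{w_r(i)}{\sum_{j\in S}w_r(j)}.$$
Two mixtures *agree* on $S$ if these distributions coincide. They are *equal* if they differ only by reordering components and rescaling weight functions. A *query* to $S$ returns $D_S^{\mathcal A}$.

**Definition 1.** A family of functions $u_r$ is in *general position* on a set $I$ if each $u_r$ is injective on $I$ and, for $r\ne s$, no three of the points $x_{rs}=(u_r(x),u_s(x))$, $x\in I$, are collinear. A mixture is in general position on $I$ if its weight functions are. When $I$ is omitted, it is $[n]$.

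General position is preserved when each function is composed with its own invertible affine map. We often use the following consequence of the definition: *two different members of the family cannot both be affine functions of a common function on three items.*

**Heights.** We need only basic facts (Bombieri & Gubler, 2006, Chapter 1). Let $K$ be a number field. Each place $v$ of $K$ has an absolute value $|\cdot|_v$ that extends either the usual absolute value on $\mathbb Q$ (then $v$ is *archimedean*) or a $p$-adic one (then $v$ is *finite*).

The symbol $\sum_v$ always denotes the sum with weights $[K_v:\mathbb Q_v]/[K:\mathbb Q]$. The archimedean places have total weight 1, as do the places above each prime. The *product formula* says that $\sum_v\log|a|_v=0$ for $a\ne0$.

For a nonzero vector $\alpha$ and a scalar $a$, put
$$H(\alpha)=\sum_v\log\max_j|\alpha_j|_v,\qquad h(a)=\sum_v\log^+|a|_v,$$
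where $\log^+=\max(\log,0)$. The height $H$ is invariant under scaling, and $0\le H(\alpha)\le\sum_jh(\alpha_j)$. Also,
$$h(1/a)=h(a),\qquad h(ab)\le h(a)+h(b),\qquad h(a\pm b)\le h(a)+h(b)+\log2.\tag{1}$$
Unless stated otherwise, constants hidden in $O(\cdot)$ and $\gtrsim$ are absolute. In particular, they do not depend on $K$.

## 4. Warmup

We begin with three limits on any uniqueness theorem. The first uses the reciprocal weights of Chierichetti et al. (2018).

**Observation 2.** *For every $n\ge3$, infinitely many 2-MNLs in general position agree on all 2-slates.*

*Proof.* Take any injective $w$, and mix $w$ and $1/w$ equally. The points $(w(i),1/w(i))$ lie on a hyperbola, so no three are collinear. Each item of each 2-slate is chosen with probability $1/2$. □

Excluding ties alone is not enough. The next construction is analogous to the lower bound of Ammar et al. (2014) for mixtures of rankings.

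**Observation 3.** *For $s\ge2$ and $n\ge s+2$, two different $2^s$-MNLs with injective weight functions agree on all slates of size at most $s$.*

*Proof.* Partition $[n]$ into nonempty blocks $B_0,\dots,B_{s+1}$. For $\sigma\in\{0,1\}^{s+1}$, let $w_\sigma(i)=i(n+1)^{\sigma_b}$ for $i\in B_b$, with $\sigma_0=0$. These functions are injective and pairwise non-proportional. Take the uniform mixture over $\sigma$ of even parity and the uniform mixture over $\sigma$ of odd parity. A slate of size at most $s$ misses some $B_b$ with $b\ge1$. Flipping $\sigma_b$ matches the components of the two mixtures on that slate. □

**Observation 4.** *If $n\ge3$ and $k>n^3$, two different $k$-MNLs in general position agree on all slates of size at most four.*

*Proof.* With the normalization $w_r(1)=1$, the mixtures of exactly $k$ MNLs in general position form a nonempty open subset of $\mathbb R^{kn-1}$. Take a ball in it so small that no two of its points differ by reordering. The choice probabilities map this ball continuously to $\mathbb R^{n^4}$. Since $kn-1>n^4$, the map is not injective, by invariance of domain. □

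## 5. Learning k-MNLs

The results of this section rest on the following theorem.

**Theorem 5 (Matching).** *There are $n_0=O(k^{13})$ and $n_1=k^{O(k)}$ with the following property. Let $(u_r)$ and $(u'_s)$ be nonempty families of at most $k$ positive functions on a finite set $I$, and let $(u_r)$ be in general position. Let $e\in\{0,1\}$ and $c_r,c'_s>0$. Suppose that for all distinct $x,y,z\in I$,*
$$\sum_r\frac{c_r\,u_r(x)^e}{u_r(x)+u_r(y)+u_r(z)}=\sum_s\frac{c'_s\,u'_s(x)^e}{u'_s(x)+u'_s(y)+u'_s(z)}.\tag{2}$$

*(a) If $(u'_s)$ is also in general position and $|I|\ge n_0$, there are a set $I'\subseteq I$ with $|I'|\ge0.9|I|$, a bijection $\pi$, and numbers $\lambda_r>0$ such that $u'_{\pi(r)}=\lambda_ru_r$ on $I'$ and $c_r=c'_{\pi(r)}\lambda_r^{e-1}$ for all $r$.*

*(b) If $|I|\ge n_1$, there is a set of $n_0+1$ items on which every $u_r$ is proportional to some $u'_s$.*

### 5.1. Uniqueness

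We write $(w_r,\mu_r)$ and $(w'_s,\mu'_s)$ for the parameters of the two mixtures being compared.

**Theorem 6.** *Let two $k$-MNLs on $[n]$ both be in general position on a set $I$ with $|I|>n_0$. If they agree on every 4-slate that has at least three items in $I$, then they are equal on all of $[n]$.*

*Proof.* Fix $i\in[n]$. Put $u_r=w_r+w_r(i)/3$ and $c_r=\mu_rw_r(i)$, and define $u'_s,c'_s$ likewise. Equality of the probabilities of choosing $i$ from $\{i,x,y,z\}$ is (2) with $e=0$ on $I\setminus\{i\}$. Theorem 5(a) gives $\pi$ and $\lambda_r$ such that, on at least $0.9(|I|-1)$ items of $I$,
$$w'_{\pi(r)}=\lambda_rw_r+\beta_r,\qquad\text{where}\quad 3\beta_r=\lambda_rw_r(i)-w'_{\pi(r)}(i).\tag{3}$$

The sets obtained from two choices of $i$ share at least three items. General position of the second mixture shows that $\pi$ does not depend on $i$. Injectivity of $w_r$ then shows the same for $\lambda_r$ and $\beta_r$.

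Hence $w'_{\pi(r)}(i)=\lambda_rw_r(i)-3\beta_r$ for every $i\in[n]$. Comparing with the first equation in (3) gives $\beta_r=0$. Finally, $c_r=c'_{\pi(r)}/\lambda_r$ gives $\mu_r=\mu'_{\pi(r)}$. □

**Theorem 7.** *Let $n\ge n_0$, and let two $k$-MNLs in general position agree on all 3-slates. Then they have the same number of components. After reordering and rescaling, their mixing weights coincide, and their weight functions coincide outside a common set of fewer than $n_0$ items.*

*Proof.* Apply Theorem 5(a) with $e=1$ to the weight functions and mixing weights. This gives $\pi$ and $\lambda_r$, with $\mu_r=\mu'_{\pi(r)}$. Let $T$ be the set of items $i$ with $w'_{\pi(r)}(i)=\lambda_rw_r(i)$ for all $r$. Then $|T|\ge0.9n$.

Suppose that at least $n_0$ items lie outside $T$. Apply Theorem 5(a) again, to $n_0$ items of $T$ together with $n_0$ items outside it. The resulting set $I'$ contains at least three items of $T$, so it comes with the same $\pi$ and $\lambda_r$. Thus $I'\subseteq T$, which contradicts $|I'|\ge1.8n_0$. □

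**Theorem 8.** *Let $\mathcal A$ have exactly $k$ components and be in general position on a set of more than $n_1$ items. Then every $k$-MNL that agrees with $\mathcal A$ on all 4-slates equals $\mathcal A$.*

*Proof.* Fix an item $i$, and define $u_r,u'_s$ as in Theorem 6. By Theorem 5(b), there are $n_0+1$ items on which each $u_r$ is proportional to some $u'_s$. Different $r$ require different $s$, so this accounts for all components of the second mixture. That mixture is therefore in general position on these items, and Theorem 6 applies. □

To allow a limited amount of degeneracy, we pass to a random subset. Put $\theta=k^{-2}(n_0+1)^{-3}$, so that $\theta\gtrsim k^{-41}$.

**Lemma 9.** *Take a nonempty list of at most $2k$ functions on a finite set $I$, and a list of pairs of these functions. Suppose that no listed function is constant on more than $\theta|I|$ items, and that no listed pair puts more than $\theta|I|$ items on a line. Then there are $n_0+1$ items on which the listed functions are injective and no listed pair has three collinear points.*

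*Proof.* Draw $q=n_0+1$ items independently and uniformly. The probability of a tie or a collinear triple is at most $\big(2k\binom q2+\binom{2k}2\binom q3\big)\theta<1$. A sample without ties has no repeated item. □

**Corollary 10.** *Suppose that two different $k$-MNLs on $[n]$ agree on all 4-slates. Then one of them has a weight function that is constant on more than $\theta n$ items, or two weight functions that put more than $\theta n$ items on a line.*

*Proof.* Otherwise Lemma 9 supplies a set $I$ to which Theorem 6 applies. □

### 5.2. A Non-Adaptive Algorithm

Let $n>n_0$ and $I=\{1,\dots,n_0+1\}$. We normalize $w_r(1)=1$.

**Theorem 11.** *A $k$-MNL in general position on $I$ can be reconstructed from $\mathrm{poly}(k)\cdot n$ non-adaptive queries to 4-slates, with $2^{\mathrm{poly}(k)}\cdot n$ arithmetic operations and comparisons.*

*Proof.* Query all 4-slates with at least three items in $I$. For each item $i$, try each number of components up to $k$, and search for a mixture on $I\cup\{i\}$ that is in general position on $I$ and matches the answers. Require its components to be sorted lexicographically by $(w_r(2),w_r(3))$. These pairs are distinct by general position.

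By Theorem 6, the only solution is the restriction of the true mixture. The solutions for different $i$ therefore fit together.

Each search involves $\mathrm{poly}(k)$ unknowns and $\mathrm{poly}(k)$ polynomial conditions of degree $O(k)$. A system of $a$ sign conditions of degree $d$ in $q$ real unknowns can be solved with $(ad)^{O(q)}$ operations, the solution being described by algebraic numbers over the coefficients (Basu et al., 2006, Chapter 13). □

The same queries work with sampled choices, provided that the parameters stay away from degeneracy.

**Corollary 12.** *Fix $k$ and $\gamma>0$. Consider mixtures with exactly $k$ components, item weights in $[\gamma,1/\gamma]$, and mixing weights at least $\gamma$. Suppose that on $I$ all differences $|w_r(x)-w_r(y)|$ and all areas of triangles $x_{rs}y_{rs}z_{rs}$, for distinct items and $r\neq s$, are at least $\gamma$. Then $O(\epsilon^{-a}n\log(n/\delta))$ sampled choices from 4-slates suffice to estimate every parameter within $\epsilon$ with probability $1-\delta$. Here $a$ and the hidden constant depend only on $k$ and $\gamma$.*

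*Proof.* The Łojasiewicz inequality concerns continuous semialgebraic functions $f,g$ on a compact semialgebraic set. It says that if $f=0$ implies $g=0$, then $|g|^b\le C|f|$ for some $b,C$ (Bochnak et al., 1998, Section 2.6).

Apply it to pairs of admissible mixtures on $I\cup\{i\}$. Let $f$ be the distance between their 4-slate distributions, and $g$ the distance between their parameters up to reordering. Theorem 6 verifies the hypothesis, and $b,C$ do not depend on $i$ or $n$.

Estimate each of the $O(n)$ queried distributions within a small multiple of $\epsilon^b$, and fit an admissible mixture for each $i$. Align the fits by their weights on $I$, where different components are separated by a constant. □

## 6. Proof of the Matching Theorem

For $X\in K$ and a finite set $Z\subset K$ not containing $-X$, define
$$\Lambda(X,Z)=H\Big(\big(1/(X+z)\big)_{z\in Z}\Big)=-\sum_v\log\min_{z\in Z}|X+z|_v.$$
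For integers, this is the logarithm of the least common multiple of the numbers $X+z$, divided by the smallest of them in absolute value.

Section 6.1 bounds $\Lambda$ from below. Section 6.2 bounds it from above when fractions cancel. Section 6.3 combines the two bounds to rule out certain identities, and Section 6.4 reduces Theorem 5 to that statement.

### 6.1. Sums of Three Weights Have a Large Common Multiple

**Lemma 13.** *There is an absolute integer $C_0$ with the following property. Let $N\ge C_0$ and $M=C_0N$. Let $U_1,U_2,U_3\subset K$ have size $M$, with $0\notin U_1+U_2+U_3$. Independently and uniformly choose elements $x_i\in U_i$, subsets $Z_i\subset U_i$ of size $N$, and two distinct elements of $U_1$, whose difference we call $\delta$. Put $\ell=x_1+x_2+x_3$. Then*
$$\bar\Lambda:=\mathbb E\big[\Lambda(x_1+x_3,Z_2)+\Lambda(x_2+x_3,Z_1)\big]\ \gtrsim\ \frac N{\log N}\,\mathbb E\big[1+h(\ell/\delta)\big].$$

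*Proof.* We bound $\bar\Lambda$ from below by an integral of nonnegative counts over places and scales, and then estimate each count.

**Step 1: a nonnegative count.** For each place $v$ and scale $t>0$, we partition $K$ into *cells* of diameter at most $t$.

- If $v$ is finite, the cells are the cosets of $\{x:|x|_v\le t\}$.
- If $v$ is archimedean, embed $K$ in $\mathbb C$ by $v$. Use a grid of squares with diagonal $t$, rotated and shifted uniformly at random.

In the second case, two points at distance $\rho$ share a cell with probability $\phi(\rho/t)$. The function $\phi$ is continuous and nonincreasing, satisfies $\phi(s)\ge1-2s$, and vanishes for $s\ge1$.

Write $\xi\sim\xi'$ if the two points share a cell. For $\xi\ne\xi'$, a change of variable gives
$$\int_0^\infty\big(\Pr[\xi\sim\xi']-\mathbf 1_{t\ge1}\big)\frac{dt}t=-\log|\xi-\xi'|_v+\gamma_v,\tag{4}$$
where $\gamma_v$ is zero at finite places and an absolute constant at archimedean ones.

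Let $A,B\subset K$ be disjoint sets of size $N$. Writing $a,b$ for the numbers of their points in a cell, put
$$\Delta=\sum_{\text{cells}}\left[\binom a2+\binom b2-ab+a\,\mathbf 1_{b>0}\right].$$
A cell contributes $\binom a2$ if $b=0$, and $(a-b)(a-b+1)/2$ otherwise. Every contribution is nonnegative.

The count $\Delta$ is also a signed sum of indicators. There are $N(N-1)$ positive ones for pairs inside $A$ or inside $B$, and $N^2$ negative ones for pairs across. There are $N$ more positive ones, for the events that $X\in A$ shares a cell with some point of $B$.

The signs sum to zero, so we may subtract $\mathbf 1_{t\ge1}$ from every indicator. Now integrate and sum over $v$. By (4) and the product formula, the pairs contribute $-N\sum_v\gamma_v=O(N)$. The last event requires $t$ to be at least the distance from $X$ to $B$. Therefore
$$\sum_v\int_0^\infty\mathbb E\Delta\,\frac{dt}t\le\sum_{X\in A}\Lambda(X,-B)+O(N).$$

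We run three experiments, with $A=Z_i+x_j$ and $B=-Z_l$ for
$$(i,j,l)=(1,3,2),\ (3,1,2),\ (3,2,1).$$
Let $Q(v,t)$ be the sum of the three expectations of $\Delta$. Then
$$\mathcal Q:=\sum_v\int_0^\infty Q(v,t)\frac{dt}t\le3N\bar\Lambda+O(N).\tag{5}$$

**Step 2: one scale.** Fix $v$ and $t$. For finitely supported measures define
$$\langle\nu,\nu'\rangle=\mathbb E\sum_{\text{cells }F}\nu(F)\nu'(F).$$
This form is positive semidefinite and invariant under translation and negation. Let $\nu_i$ be uniform on $U_i$, let $\nu_i+g$ be its translate by $g$, and let $\check\nu_i$ be its reflection in 0.

Put $P_i=\|\nu_i\|^2$ and $P=\max_iP_i$. The probability $P_i^*$ that two *distinct* random elements of $U_i$ share a cell satisfies $P_i-1/M\le P_i^*\le P_i$.

Set $(\sigma,\omega)=(1,1)$ for finite $v$, and $(\sigma,\omega)=(2,7)$ for archimedean $v$. Two facts hold with an absolute constant $0<\kappa\le1/4$.

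- **(F1)** Any fixed cell contains $-x_2-x_3$ with probability at most $P/\kappa$. Indeed, $\langle\nu_2+g,\check\nu_3\rangle\le P$ for every $g$, which settles the finite case. In the archimedean case, cover the cell by $O(1)$ discs of radius $t/4$ and use $\phi(1/4)\ge1/2$.
- **(F2)** If $q$ balls of radius $\sigma t$ cover at least half of some $U_j$, then $qP\ge\kappa$. This is the Cauchy–Schwarz inequality, since the balls meet $O(q)$ cells.

Let $J=\lceil3/\kappa\rceil$. Choose $\varepsilon>0$ small in terms of $\kappa$ and $J$, and then $C_0$ large in terms of these. We claim that, except at the scales described in Case 5,
$$Q(v,t)\gtrsim N^2P_1^*\Pr\big[|\ell|_v>\omega t\big].\tag{6}$$

*Case 1: $P\le\kappa/(2N)$.* In the first experiment, translate by $-x_3$, so that $A=Z_1$ and $B=-Z_2-x_3$. Condition on $A$ and the partition. By (F1), each cell misses $B$ with probability at least $1/2$. Hence $Q\ge\frac12\binom N2P_1^*$, which gives (6).

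From now on, $P>\kappa/(2N)$. In experiment $(i,j,l)$, call $y\in U_j$ *balanced* if $\|(\nu_i+y)-\check\nu_l\|^2\le\varepsilon P$. For an unbalanced $y$,
$$\begin{aligned}\mathbb E[\Delta\mid x_j=y]&\ge\binom N2(P_i^*+P_l^*)-N^2\langle\nu_i+y,\check\nu_l\rangle\\&\ge\frac{N^2}2\Big(\varepsilon P-\frac{2P}N-\frac2M\Big)\ \ge\ \frac{\varepsilon N^2P}4.\end{aligned}$$
Let $Y_j$ be the set of balanced elements of $U_j$, and let $\beta=\sum_j(1-|Y_j|/M)$. Then
$$Q(v,t)\gtrsim N^2P\beta.\tag{7}$$

*Case 2: $\beta\ge\varepsilon$.* Then $Q\gtrsim N^2P$, which gives (6).

In the remaining cases $\beta<\varepsilon$. Each $Y_j$ is then nonempty, so the triangle inequality gives $P_i\ge(1-2\sqrt\varepsilon)P$ for all $i$. In experiment $(i,j,l)$, translation by an element of $Y_j-Y_j$ moves $\nu_i$ by at most $2\sqrt{\varepsilon P}$ in norm. Thus, if $g$ is a sum of at most $2J$ such elements,
$$\langle\nu_i+g,\nu_i\rangle\ge P_i-8J^2\varepsilon P\ge0.99P.\tag{8}$$

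*Case 3: every $Y_j$ has diameter at most $\sigma t$.* By (F2), $P\ge\kappa$. For $y\in Y_3$,
$$\Pr\big[|x_1+x_2+y|_v\le t\big]\ge\langle\nu_1+y,\check\nu_2\rangle\ge P/2>\beta.$$
So some triple in $Y_1\times Y_2\times Y_3$ has a sum of absolute value at most $t$. Every such triple then has a sum of absolute value at most $\omega t$. Hence $\Pr[|\ell|_v>\omega t]\le\beta$, and (7) gives (6).

*Case 4: $v$ is archimedean and some $Y_j$ has diameter greater than $2t$.* We show that this cannot happen. Let $y',y''$ attain the diameter. Let $Y'\subseteq Y_j$ be a maximal set with pairwise distances greater than $2t$. By (F2), $|Y'|P\ge\kappa$. The $J|Y'|$ numbers
$$g=y-y''+2a(y'-y''),\qquad y\in Y',\quad a=0,\dots,J-1,$$
also have pairwise distances greater than $2t$. For any $\xi,\xi'$, at most one of them satisfies $|\xi+g-\xi'|_v\le t$. So the left sides of (8) sum to at most 1 over these $g$. The right sides sum to at least $0.99J\kappa>1$, a contradiction.

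*Case 5: $v$ lies above a prime $p$ and some $Y_j$ has diameter greater than $t$.* Call $t$ a *periodic* scale for $(v,j)$. Let $\bar Y$ be the image of $Y_j$ in the group $K_t=K/\{x:|x|_v\le t\}$. Then $|\bar Y|\ge2$. By the Cauchy–Schwarz inequality, and by summing (8) over $g\in\bar Y-\bar Y$,
$$0.99/P\le|\bar Y|\le|\bar Y-\bar Y|\le1.02/P.\tag{9}$$

It follows that $\Gamma_t=\bar Y-\bar Y$ is a subgroup. Indeed, for $y,y'\in\bar Y$, both $\bar Y-y$ and $\bar Y-y'$ lie in $\Gamma_t$, so they overlap in more than $|\bar Y|/2$ elements. Thus $\bar Y+g$ contains more than half of $\bar Y$ for each $g\in\Gamma_t$. Any two such translates meet, so $\Gamma_t$ is closed under subtraction.

Integers prime to $p$ have absolute value 1, so $\Gamma_t$ is a nontrivial $p$-group. Consequently $P\le1.02/p$, and $p=O(N)$.

**Step 3: periodic scales contribute little.** Suppose that $t$ and $t'\le t/p$ are both periodic for $(v,j)$. The set $Y_j$ defined at scale $t'$ contains a $1-\varepsilon$ fraction of $U_j$. By the Cauchy–Schwarz inequality at scale $t$, the image of $\Gamma_{t'}$ in $K_t$ has at least $0.99/P(t)>1$ elements.

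So $\Gamma_{t'}$ has an element represented by some $x$ with $|x|_v>t$. Some multiple $p^ax$ satisfies $t/p<|p^ax|_v\le t$. This is a nonzero element of the kernel of $\Gamma_{t'}\to K_t$. By (9),
$$1.02/P(t')\ge2\cdot0.99/P(t),\qquad\text{so}\qquad P(t')\le0.52P(t).$$

Split the scales into the intervals $(p^a,p^{a+1}]$, and treat even and odd $a$ separately. The suprema of $P$ over the periodic scales in these intervals are at most $1.02/p$ and decay geometrically. Thus $\int P\,dt/t$ over the periodic scales at $v$ is $O((\log p)/p)$. By Mertens' estimate, the total over all places is
$$O\Big(\sum_{p\le O(N)}\frac{\log p}p\Big)=O(\log N).$$

**Step 4: summation.** At a finite place,
$$\int_0^\infty P_1^*\Pr\big[|\ell|_v>t\big]\frac{dt}t=\mathbb E\log^+|\ell/\delta|_v.$$
At an archimedean place, $P_1^*\ge\frac12\Pr[|\delta|_v\le t/4]$. The corresponding integral in (6) is therefore at least $\frac12\mathbb E\log^+|\ell/\delta|_v-\frac12\log28$. Together with Step 3, this gives
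$$\mathbb E\,h(\ell/\delta)\le O(\mathcal Q/N^2)+O(\log N).\tag{10}$$

We also have $\mathcal Q\gtrsim N^2$. At an archimedean place, $P(t)$ increases continuously from $1/M$ to 1. Splitting each square into four shows that $P(t/2)\ge P(t)/4$. Choose $t_0$ with $P(t_0)=\kappa/2$. On $[t_0/2,t_0]$ we have $\kappa/8\le P\le\kappa/2$, which leaves only Case 2. So $Q(v,t)\gtrsim N^2$ on this interval.

Now (10) yields $\mathbb E[1+h(\ell/\delta)]=O(\mathcal Q\log N/N^2)$. For $C_0$ large, (5) yields $\mathcal Q\le6N\bar\Lambda$. The lemma follows. □

### 6.2. Large Common Factors Occur Only on a Curve

For a finite set $Z\subset K^2$ and a point $X\in K^2\setminus Z$, put
$$\operatorname{prox}(X,Z)=\sum_v\max_{z\in Z}\log^+\frac1{\|X-z\|_v},$$
using the maximum norm. For integer points, this is the logarithm of the least common multiple of the numbers $\gcd(X_1-z_1,X_2-z_2)$. In the next lemma, subscripts denote coordinate projections.

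**Lemma 14.** *Let $X\in K^m$, and let $Z\subset K^m$ be finite and nonempty. Suppose that all coordinates have height at most $h_0$ and that all the sums $X_s+z_s$ are nonzero. If the vector $(1/(X_r+z_r))_{z\in Z}$ is a linear combination of the corresponding vectors for $s\ne r$, then*
$$\Lambda(X_r,Z_r)\le\sum_{s\ne r}\operatorname{prox}(X_{rs},-Z_{rs})+O\big(m^2(1+h_0)\big).$$

*Proof.* Write $1/(X_r+z_r)=\sum_s\alpha_s/(X_s+z_s)$, using $q<m$ linearly independent vectors. By Cramer's rule, $(1,\alpha)$ is proportional, up to signs, to the vector of maximal minors of a $q\times(q+1)$ matrix with entries $1/(X_s+z_s)$. Its height is at most $\log q!$ plus the sum of the heights of the rows. Hence $H(1,\alpha)=O(m^2(1+h_0))$.

At a place $v$, let $z$ minimize $\rho=|X_r+z_r|_v$. Let $A_v=\max(1,\max_s|\alpha_s|_v)$, multiplied by $m$ if $v$ is archimedean. The triangle inequality gives an $s\ne r$ with $|X_s+z_s|_v\le A_v\rho$. Therefore
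$$-\log\rho\le\log A_v+\log^+\frac1{\|X_{rs}+z_{rs}\|_v}.$$
Summing over $v$ proves the lemma. □

For $X\in K^2$ write $g(X)=2+H(1,X_1,X_2)$.

**Lemma 15.** *Let $Z\subset K^2$ be finite, with $|Z|\ge2$, and let $d=\lceil2\sqrt{|Z|}\rceil$. Call $X\in K^2\setminus Z$ close to $Z$ if*
$$\operatorname{prox}(X,Z)>d\Big(g(X)+\max_{z\in Z}g(z)\Big).$$
*All points close to $Z$ lie on one algebraic curve of degree at most $d$. If $Z$ lies on a line, then they all lie on that line.*

*Proof.* Let $\Phi(X)$ be the vector of monomials in $X$ of degree at most $d$. It has more than $2|Z|$ coordinates. For such vectors and their exterior products, use the Euclidean norm at archimedean places and the maximum norm at finite ones.

Put $R_v(X)=\max(1,\|X\|_v)^d$, multiplied by $4^d$ if $v$ is archimedean. Then $\sum_v\log R_v(X)\le d\,g(X)$ and $\|\Phi(X)\|_v\le R_v(X)$. Expanding the monomials around $X$ gives
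$$\|\Phi(X)-\Phi(z)\|_v\le R_v(X)\|X-z\|_v\qquad\text{when }\|X-z\|_v\le1.$$

Let $V$ be the span of $\Phi(Z)$, and let $\zeta$ be the exterior product of a basis of $V$ chosen from $\Phi(Z)$. Suppose that $\Phi(X^1),\dots,\Phi(X^q)$ are independent modulo $V$. Then $\zeta\wedge\Phi(X^1)\wedge\dots\wedge\Phi(X^q)$ is nonzero. By the product formula, the sum over $v$ of the logarithms of its norms is nonnegative.

This product is unchanged if we subtract an element of $\Phi(Z)$ from a factor $\Phi(X^i)$, and we may choose that element separately at each place. Hadamard's inequality therefore gives
$$0\le d\,(\dim V)\max_{z\in Z}g(z)+\sum_{i=1}^q\big(d\,g(X^i)-\operatorname{prox}(X^i,Z)\big).\tag{11}$$If all the $X^i$ are close to $Z$, this forces $q<|Z|$. So the vectors $\Phi(X)$ of close points span a space of dimension less than $2|Z|$, and a nonzero polynomial of degree at most $d$ vanishes at all these points.

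If $Z$ lies on a line and $X$ does not, repeat the derivation of (11) with monomials of degree at most 1, $\dim V=2$ and $q=1$. It gives $\operatorname{prox}(X,Z)\le g(X)+2\max_zg(z)$, so $X$ is not close to $Z$. □

### 6.3. Isolated Functions Cannot Cancel

Consider a family of at most $m$ positive functions $u_r$ on a finite set $I$. Lines need special care. If $x_{rs}$ and $z_{rs}$ lie on a line $L$ and $y_{rs}$ lies on $-2L=\{-2\xi:\xi\in L\}$, then the denominators of $u_r$ and $u_s$ on $\{x,y,z\}$ are in a fixed ratio. The next definition lets us avoid such triples.

**Definition 16.** Let $u_r$ be injective. A set $G\subseteq I$ is *$r$-regular* if $|G|\ge m^7$ and, for each $s\ne r$, one of the following holds:

1. all the points $x_{rs}$, $x\in G$, lie on a line $L_s$;
2. no line contains more than $m^{-4}|G|$ of these points.

An item $y$ is *free for $G$* if $y_{rs}\notin-2L_s$ for every $s$ of the first kind.

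The function $u_r$ is *isolated* if there are $r$-regular sets $G,G'$, possibly equal, such that every item of $G$ is free for $G'$, every item of $G'$ is free for $G$, and every item of $I$ is free for at least one of them.

**Theorem 17.** *There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$. Suppose that each $u_r$ is either constant, or injective and isolated, and that not all are constant. Then there are no nonzero real coefficients $c_r$ and exponent $e\in\{0,1\}$ such that*
$$\sum_r\frac{c_r\,u_r(x)^e}{u_r(x)+u_r(y)+u_r(z)}=0\qquad\text{for all distinct }x,y,z\in I.\tag{12}$$

*Proof.* Suppose that there is a counterexample. For fixed $m$ and $I$, being a counterexample is a first-order condition, with rational coefficients, on finitely many real numbers. By Tarski's transfer principle, there is a counterexample consisting of real algebraic numbers. Let $K\subset\mathbb R$ be the number field that they generate. Put
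$$N=\lceil m^{2.1}\rceil,\qquad M=C_0N,\qquad d=\lceil2\sqrt{2M}\rceil,\qquad\eta=m^{-0.02}.$$
Below, $o(1)$ denotes a bound that depends only on $m$ and tends to zero.

**Step 1: choosing a function.** Define
$$\operatorname{dist}(x,y)=\max_sh\big(u_s(x)/u_s(y)\big).$$
Remove a pair of distinct remaining items at maximum distance, and repeat until $\lceil m^{6.5}\rceil$ pairs have been removed. Let $W$ be the set of remaining items, and put $h_y=\operatorname{diam}(W\cup\{y\})$. For each removed pair $(y,y')$,
$$\operatorname{diam}W,\ h_y,\ h_{y'}\ \le\ \operatorname{dist}(y,y').\tag{13}$$

The maximum defining each distance is attained by an injective function. Fix an injective $u_r$ that attains it for at least $m^{5.5}$ removed pairs, and call these the *top pairs*.

Rescale every $u_s$ so that it equals 1 at one fixed item of $W$. This preserves the hypotheses, and all values on $W\cup\{y\}$ now have height at most $h_y$.

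**Step 2: a fixed sample.** Let $G$ be $r$-regular. Let $U=U_1\cup U_2$, where $U_1,U_2\subset G\cap W$ are disjoint sets of size $M$. Call $U$ *good* if, for each $s$ of the second kind, no five points of $U_{rs}$ are collinear.

We claim that for good $U$, all but $O(m^{5.2})$ of the items $y$ that are free for $G$ satisfy
$$\mathbb E\left[1+h\Big(\frac{u_r(x_1)+u_r(x_2)+u_r(y)}{u_r(x_3)-u_r(x_4)}\Big)\right]\le\eta^2(1+h_y).\tag{14}$$
Here $x_1\in U_1$, $x_2\in U_2$, and the pair of distinct items $x_3,x_4\in U_1$ are independent and uniform.

For each $s\ne r$, we first count the $x\in U$ for which $x_{rs}+y_{rs}$ is close to $-U_{rs}$.

If $s$ is of the first kind, there are none. By Lemma 15 such a point would lie on $-L_s$, which would put $y_{rs}$ on $-2L_s$.

If $s$ is of the second kind, Lemma 15 gives a curve of degree at most $d$ that does not depend on $y$. For each irreducible component $\gamma$ of this curve over $\mathbb C$, let $n_\gamma(y)$ count the $x\in U$ with $x_{rs}+y_{rs}\in\gamma$.

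If $\gamma$ is a line, then $n_\gamma(y)\le4$. Otherwise $\gamma$ differs from all its nonzero translates, since an irreducible curve invariant under a nonzero translation is a line. By Bézout's theorem and the injectivity of $u_r$, two distinct items of $U$ are counted together for at most $(\deg\gamma)^2$ items $y$. Hence
$$\sum_yn_\gamma(y)\big(n_\gamma(y)-1\big)\le(2M\deg\gamma)^2.$$
Let $f(y)$ be the sum of $\max(n_\gamma(y)-1,0)$ over the components that are not lines. The triangle inequality in $\ell_2$ gives $\|f\|_2\le2Md$. So $f(y)\le d$ for all but $4M^2$ items $y$, and for those $y$ at most $5d$ items $x$ give a close point.

Exclude the items of $U$ and, for each $s$, the at most $4M^2$ exceptions. Fix a remaining free item $y$. Take $x$ in one of $U_1,U_2$, and a subset $Z$ of size $N$ of the other. By (12), Lemma 14 applies to the vector $X=(u_s(x)+u_s(y))_s$ and the weight vectors of $Z$. If $x$ gives no close point for any $s$, we obtain
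$$\Lambda\big(u_r(x)+u_r(y),\,u_r(Z)\big)=O\big((md+m^2)(1+h_y)\big).$$
For the at most $5md$ other items $x$, use the trivial bound $O(N(1+h_y))$. Since $d\ge m$ and $M\ge N$, the average over $x$ and $Z$ is $O(md(1+h_y))$.

Suppose that $M$ of the remaining free items violate (14). Apply Lemma 13 to $u_r(U_1)$, $u_r(U_2)$, and the values of $u_r$ at these $M$ items. The average of the left side of (14) over these items is at most the average of $1+h_y$, multiplied by
$$O(md\log N/N)=O(m^{-0.05}\log m).$$
For large $m$ this factor is less than $\eta^2$, a contradiction. The total number of exceptions is thus at most $4mM^2+3M=O(m^{5.2})$, as claimed.

**Step 3: a random sample.** We have $|G\cap W|\ge|G|/2$. A uniformly random $U$ therefore fails to be good with probability at most
$$m(2M)^5(3m^{-4})^3=o(1).$$
With $U$ random, the law of $(x_1,\dots,x_4)$ is within total variation distance $o(1)$ of the law of four independent uniform items of $G\cap W$. Together with (14) and Markov's inequality, this proves the following statement.

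> (∗) Let $x_1,\dots,x_4$ be uniform in $G\cap W$, and let $y$ be uniform in any fixed set of at least $m^{5.5}$ items, all independent. With probability $1-o(1)$, we have $x_3\ne x_4$ and, if $y$ is free for $G$,
> $$1+h\Big(\frac{u_r(x_1)+u_r(x_2)+u_r(y)}{u_r(x_3)-u_r(x_4)}\Big)\le\eta(1+h_y).$$

**Step 4: the contradiction.** Let $G,G'$ witness that $u_r$ is isolated. Choose a uniform top pair $(y,y')$ and put $h^*=\operatorname{dist}(y,y')$. Independently, let $a_1,\dots,a_4$ and $b_1,\dots,b_4$ be the values of $u_r$ at independent uniform items of $G\cap W$ and $G'\cap W$, respectively. Put
$$A=a_1+a_2,\qquad B=b_1+b_2,\qquad\delta=a_3-a_4,\qquad\delta'=b_3-b_4.$$

Call $\xi\in K$ *small* if $1+h(\xi)\le O(\eta)(1+h^*)$. By (1), a bounded number of field operations and multiplications by fixed rationals preserve smallness. By (∗) and (13), with positive probability $\delta,\delta'\ne0$ and all the following numbers are small:

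- $(A+b_j)/\delta$ for $j=1,\dots,4$;
- $(B+a_j)/\delta'$ for $j=1,2$;
- one of $(A+u_r(y))/\delta$ and $(B+u_r(y))/\delta'$, and likewise for $y'$.

Subtracting the cases $j=3,4$ of the first line shows that $\delta'/\delta$ is small. Adding the cases $j=1,2$ in each of the first two lines then shows that $(2A+B)/\delta$ and $(A+2B)/\delta$ are small. Hence $A/\delta$ and $B/\delta$ are small.

By the third line, $u_r(y)/\delta$ and $u_r(y')/\delta$ are small, and so is their ratio. That ratio has height $h^*$. Thus $1+h^*\le O(\eta)(1+h^*)$, which is false for large $m$. □

### 6.4. Matching the Components

*Proof of Theorem 5.* Let $m$ be the smallest integer that is at least $\max(2k,m_0,40)$, and let $n_0=10^4m^{13}$. Index the functions of both families together as $u_1,u_2,\dots$, and move all terms of (2) to one side.

When some functions are proportional on a set of items, we can *merge* their terms into one on that set. We delete a merged term if its coefficient is zero.

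**Part (a).** The difficulty is that functions from opposite families may be affinely related on part of $I$. We discard a few items to make these relations easy to describe. Put $\rho=1/(100m^5)$.

An *$r$-line* is a pair $(s,L)$, where $u_s$ is in the family opposite to $u_r$ and $L$ is a nonvertical line. It contains the item $x$ if $x_{rs}\in L$. Two different $r$-lines share at most two items. For equal $s$ this follows from injectivity, and for different $s$ it follows from general position of the opposite family.

Call an $r$-line *rich* if it contains at least $\rho|I|$ items. There are fewer than $2/\rho$ rich $r$-lines. Otherwise, take $2/\rho$ of them. Each has at least $\rho|I|-4/\rho>\rho|I|/2$ items that lie on none of the others, which gives more than $|I|$ items in all.

Let $\mathcal L_r$ consist of the rich $r$-lines $(s,L)$ and their images $(s,-2L)$. For each $r$, discard every item that lies on two members of $\mathcal L_r$. This removes at most $16m/\rho^2$ items.

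For each $r$, the remaining items now split into *line classes*, one for each rich $r$-line, and a *residual class* of items on no rich $r$-line. Repeatedly discard, for any $r$, the remaining items of

- a nonempty line class with fewer than $m^7$ remaining items, or
- a nonempty residual class with fewer than $|I|/(100m)$ remaining items.

Each class is emptied at most once, so the total number of discarded items is at most
$$16m/\rho^2+2m^8/\rho+|I|/100\le|I|/10.$$
Let $I'$ be the set that remains.

Every nonempty class of $r$ is $r$-regular. For a residual class $G$, every line contains fewer than $\rho|I|\le m^{-4}|G|$ of its points. For the class of $(s,L)$, general position allows at most two collinear points in each plane $(r,s')$ with $s'\ne r,s$.

We claim that each $u_r$ is either isolated on $I'$ or proportional on $I'$ to a function of the opposite family. There are four cases.

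1. *The residual class is nonempty.* Every item is free for it, so take it as both $G$ and $G'$.
2. *There are only line classes, and some class line misses the origin.* Take the nonempty class whose line $(s,L)$ is farthest from the origin. Then $(s,-2L)$ belongs to $\mathcal L_r$ and is not the line of a nonempty class. Every item of $I'$ lies on the line of its own class, so none lies on $(s,-2L)$. Take the chosen class as both $G$ and $G'$.
3. *There are only line classes, at least two of them, all through the origin.* Here $-2L=L$, so an item is free for a class whenever it lies outside that class. Take any two classes as $G$ and $G'$.
4. *There is a single class, and it is a line class through the origin.* Then $u_r$ is proportional on $I'$ to a function of the opposite family.

By general position, each function belongs to at most one proportional pair. Merge these pairs. The function representing a merged pair has no three collinear points with any other remaining function, so it is isolated, with $G=G'=I'$. The unmerged functions stay isolated.

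If any term remained, we would contradict Theorem 17. So all the functions were paired, and every merged coefficient is zero. In the notation of (2), that coefficient is $c_r-c'_{\pi(r)}\lambda_r^{e-1}$. This proves (a).

**Part (b).** Let $n_1=\lceil2\theta^{-2k}\rceil=k^{O(k)}$, with $\theta$ as in Lemma 9. Call two nonconstant functions *equivalent* if they are affinely related on the current set of items. Repeat the following operations for as long as possible.

- If a nonconstant function is constant on more than a $\theta$ fraction of the current set, restrict to those items.
- If two inequivalent nonconstant functions put more than a $\theta$ fraction of the current set on a line, restrict to those items.

Each operation reduces the number of equivalence classes of nonconstant functions. So there are at most $2k$ operations, and at least two items remain. In particular, the functions of the first family remain nonconstant.

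Lemma 9 now gives a set $I'$ of $n_0+1$ items on which each function is constant or injective. On $I'$, any two injective functions are either affinely related or have no three collinear points.

Merge the functions that are proportional on $I'$. For each remaining injective $u_r$, the set $I'$ is $r$-regular. None of its lines $L_s$ passes through the origin, so $L_s$ and $-2L_s$ are disjoint and every item of $I'$ is free. Thus $u_r$ is isolated.

By Theorem 17, no injective function remains. The coefficients of the first family all have the same sign, so each of its functions must have been merged with a function of the second family. This proves (b). □

## 7. Conclusions

For mixtures of $k$ MNLs in general position, the slate size needed for identification does not grow with $k$ once there are polynomially many items. Slates of size four determine all the parameters. Slates of size three determine all but the weights of $O(k^{13})$ items.

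Our results leave several questions open. We do not know whether slates of size three also determine the remaining items. The polynomial threshold compares two mixtures that are both in general position; against arbitrary competitors our threshold is $k^{O(k)}$. The right order of $n_0$ lies between $k^{1/3}$ and $k^{13}$. Finally, our algorithm takes time exponential in $\mathrm{poly}(k)$, and our argument gives no useful bound on how the sample complexity depends on $k$.
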